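\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{dfn}{Definition}
\newtheorem{theo}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\oL}{\mathcal{L}}
\newcommand{\oR}{\mathcal{R}}
\newcommand{\oN}{\mathcal{N}}
\newcommand{\oP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\qz}{\mathcal{Q}_{\mathbb{Z}}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Invertibility modulo no-$\mathcal{P}$-universes is all or nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider mis\`ere play in universes, meaning sets of games closed under sum, conjugation and taking options, that contain no $\oP$-position.
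Renault proved that all games of such a universe are invertible when they are all dead-ending, and asked for a characterisation without that assumption.
We prove that in any universe with no $\oP$-position, either every game is invertible or only the empty game is.
The first case occurs exactly when $X+\ov{1}$ is a win for Left for every Left end $X$ of the universe, and it is enough to test the followers of the generators and of their conjugates.
We then determine the quotients that arise in this case: they are subgroups of Milnor's group of integer scoring games, and each of them already arises from a dead-ending universe.
\end{abstract}

\section{Introduction}

In a combinatorial game, two players, Left and Right, move in turn, with no chance and no hidden information, and play always terminates.
In mis\`ere play, a player who has no move on their turn wins.
Positions often split into independent components, and the analysis is much easier when some components cancel each other.
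This never happens in unrestricted mis\`ere play~\cite{MO}.
It may happen if, following Plambeck and Siegel~\cite{Pl,PS}, games are only compared inside a given universe.

Renault~\cite{Re} studied the universes in which no game is a second-player win, or $\oP$-position.
He proved that if all games of such a universe are dead-ending, then all are invertible.
He also showed that the universe generated by $\{\cdot|2\}$ has no $\oP$-position and no invertible game other than $0$.
He left open the problem of characterising the universes with no $\oP$-position in which all games are invertible.

Later work has extended the sufficient condition.
Call a game $\oP$-free if none of its followers is a $\oP$-position.
Milley and Renault~\cite{MR2} proved that the invertible games of the full dead-ending universe are, up to equivalence, the $\oP$-free ones.
Davies, Miller and Milley~\cite{DMM} proved that the $\oP$-free games of the larger blocking universe are closed under sum and invertible, so that ``dead-ending'' may be replaced by ``blocking'' in Renault's theorem.
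Huntemann, Maciosowski and Milley~\cite{HMM} gave a comparison test and canonical forms for these games.
There is also a general description of invertible games, due to Davies and Yadav~\cite{DY}, for universes that contain $\{A|B\}$ whenever $A$ and $B$ are finite non-empty subsets of the universe.
It does not apply to Renault's problem, since $\{0|0\}$ is a $\oP$-position.

Here we solve that problem, and show that the two behaviours found by Renault are the only possible ones.
We define a class of games, called sound, by a condition on their followers.
It strictly contains the $\oP$-free blocking games.
Our main result, Theorem~\ref{th:main}, says that a universe with no $\oP$-position either consists of sound games, and then all its games are invertible, or contains a game that is not sound, and then only $0$ is invertible.
The second half is the harder one.
We cannot build a distinguishing game to suit our needs, and must find one among the sums of followers of a game about which very little is known.

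\subsection{Preliminaries}

A game $G$ is given by its finite sets of Left options $G^L$ and Right options $G^R$, and has a finite game tree, whose height is the birthday of $G$.
The sign $=$ between games denotes identity of forms.
The followers of $G$ are $G$ itself and the followers of its options.
A Left end is a game with no Left option, and a Right end is a game with no Right option.
A move in the sum $G+H$ is a move in one of the two components, and $mG$ is the sum of $m$ copies of $G$.
The conjugate $\ov{G}$ is obtained by exchanging the two players throughout $G$.
We write $0=\{\cdot|\cdot\}$, $1=\{0|\cdot\}$ and $2=1+1$.

The mis\`ere outcome $o^-(G)$ is $\oL$, $\oR$, $\oN$ or $\oP$ according as the winner is Left, Right, the first player or the second player.
Outcomes are ordered by $\oL>\oN>\oR$ and $\oL>\oP>\oR$.
We let $W_1$ be the set of games that Left wins playing first, and $W_2$ the set of games that she wins playing second. Thus:
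\begin{itemize}
\item $G\in W_1$ if and only if $G$ is a Left end or has a Left option in $W_2$;
\item $G\in W_2$ if and only if $G$ is not a Right end and all its Right options are in $W_1$.
\end{itemize}
The $\oP$-positions are the games of $W_2\setminus W_1$.
A game equal to its conjugate has outcome $\oN$ or $\oP$.

As in~\cite{Re}, a \emph{universe} is a non-empty set of games closed under sum, conjugation and taking options.
We do not require the further closure property of~\cite{DY} mentioned above.

\begin{dfn}[\cite{Pl,PS}]
For a set of games $\UU$ and any games $G$ and $H$, we write $G\geqslant^-_\UU H$ when $o^-(G+X)\geqslant o^-(H+X)$ for all $X\in\UU$, and $G\equiv^-_\UU H$ when these outcomes are equal for all $X\in\UU$.
\end{dfn}

The classes of a universe $\UU$ under $\equiv^-_\UU$ form a partially ordered monoid $\MM_\UU$.
Together with the outcomes of the classes, it is the quotient of $\UU$.
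A game $G\in\UU$ is \emph{invertible} if $G+H\equiv^-_\UU 0$ for some $H\in\UU$.

A Left end is dead if all its followers are Left ends.
A Left end $X$ is blocked if each $X^R$ is a blocked Left end or has a Left option that is a blocked Left end.
The same words apply to Right ends by symmetry.
A game is dead-ending (resp.\ blocking) if all the ends among its followers are dead (resp.\ blocked).

In Section~\ref{sec:inv}, we introduce sound games and prove the main theorem.
In Section~\ref{sec:quo}, we extend Renault's theorem on sums of universes and identify the quotients of the universes of sound games.

\section{Invertibility in the absence of $\oP$-positions}
\label{sec:inv}

We start with the condition that replaces being dead-ending.

\begin{dfn}
\label{def:sound}
A game is \emph{sound} if each of its followers $X$ satisfies the following:
\begin{enumerate}[(i)]
\item $o^-(X)\neq\oP$;
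\item if $X$ is a Left end, then $o^-(X+\ov{1})=\oL$;
\item if $X$ is a Right end, then $o^-(X+1)=\oR$.
\end{enumerate}
The set of all sound games is denoted by $\So$.
\end{dfn}

Every $\oP$-free blocking game, and hence every $\oP$-free dead-ending game, is sound.
Indeed, if $X$ is a blocked Left end, any Right move in $X+\ov{1}$ either leaves a Left end or can be answered by a move to $X^{RL}+\ov{1}$ with $X^{RL}$ a blocked Left end.
So $o^-(X+\ov{1})=\oL$ by induction.

To study sums of sound games, we attach two integers to each of them.
The next definition is a two-valued version of the conditions that Renault~\cite{Re} gave for his witness functions.
Small values are good for Left.

\begin{dfn}
\label{def:wit}
Let $A$ be a set of games closed under taking options.
A \emph{witness pair} on $A$ is a pair of maps $\ell,r:A\to\ZZ$ such that every $G\in A$ satisfies $\ell(G)\leqslant r(G)$ and the following:
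\begin{enumerate}[a)]
\item every $G^L$ has $r(G^L)\geqslant\ell(G)-1$;
\item if no $G^L$ has $r(G^L)=\ell(G)-1$, then $\ell(G)=r(G)\leqslant0$, and $G$ is a Left end or has a Left option with $r(G^L)<0$;
\item every $G^R$ has $\ell(G^R)\leqslant r(G)+1$;
\item if no $G^R$ has $\ell(G^R)=r(G)+1$, then $\ell(G)=r(G)\geqslant0$, and $G$ is a Right end or has a Right option with $\ell(G^R)>0$.
\end{enumerate}
\end{dfn}

We call a Left option \emph{tight} if $r(G^L)=\ell(G)-1$.
Note that Left ends have $\ell=r\leqslant0$ and Right ends have $\ell=r\geqslant0$.
The following lemma is modelled on Milnor's inequalities for scoring games~\cite{Mi}.
Related statements, under other hypotheses, appear in~\cite{MR2,DMM}.

\begin{lem}
\label{lem:sum}
Let $G=G_1+\dots+G_n$, where each $G_i$ belongs to a set with a witness pair. The set and the pair may depend on $i$.
\begin{enumerate}[(i)]
\item If $\ell(G_1)+r(G_2)+\dots+r(G_n)\leqslant0$, then Left wins $G$ playing first.
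\item If $r(G_1)+r(G_2)+\dots+r(G_n)<0$, then Left wins $G$ playing second.
\item If $r(G_1)+\ell(G_2)+\dots+\ell(G_n)\geqslant0$, then Right wins $G$ playing first.
\item If $\ell(G_1)+\ell(G_2)+\dots+\ell(G_n)>0$, then Right wins $G$ playing second.
\end{enumerate}
\end{lem}

\begin{proof}
By symmetry, it is enough to prove (i) and (ii).
We do so by induction on the birthday of $G$.

In (ii), some $r(G_i)$ is negative, so $G$ is not a Right end.
If Right moves some $G_j$ to $G_j^R$, then $\ell(G_j^R)\leqslant r(G_j)+1$, and (i) applies with $G_j^R$ as the first summand.

In (i), if $G_1$ has a tight option, Left moves to it and wins by (ii).
Otherwise $\ell(G_1)=r(G_1)$, so $\sum r(G_i)\leqslant0$.
A move to a tight option of another summand lowers this sum by at least $1$, and so wins by (ii).
Finally, suppose that no summand has a tight option.
By b), all the $r(G_i)$ are non-positive, and either $G$ is a Left end or some $G_j$ has a Left option with $r(G_j^L)<0$.
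Left wins at once in the first case, and by (ii) in the second.
\end{proof}

Giving both $\ell$ and $r$ the values $0$, $1$ and $-1$ on the games $0$, $1$ and $\ov{1}$ defines a witness pair.
So if $G$ belongs to a set with a witness pair, Lemma~\ref{lem:sum} gives, for all $i,j\geqslant0$,
\begin{equation}
\label{eq:tip}
\begin{aligned}
G+i\cdot1+j\cdot\ov{1}\in W_1&\iff \ell(G)+i-j\leqslant0,\\
G+i\cdot1+j\cdot\ov{1}\in W_2&\iff r(G)+i-j<0.
\end{aligned}
\end{equation}
In particular, $\ell(G)$ and $r(G)$ depend only on $G$.
They are signed versions of the tipping points of Milley and Renault~\cite{MR2}.
When they are defined on the options of $G$, we set
\[
a(G)=\min_{G^L}\big(r(G^L)+1\big),\qquad b(G)=\max_{G^R}\big(\ell(G^R)-1\big),
\]
where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

\begin{lem}
\label{lem:wit}
The set $\So$ has a witness pair.
For $G\in\So$, we have $\ell(G)=a(G)$ and $r(G)=b(G)$ if $a(G)\leqslant b(G)$, and $\ell(G)=r(G)$ otherwise.
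\end{lem}

\begin{proof}
We define the pair by induction on the birthday, starting from $\ell(0)=r(0)=0$.
Let $G\neq0$ be sound, and write $a=a(G)$ and $b=b(G)$.
By induction, \eqref{eq:tip} holds for the options of $G$.
If $a\leqslant b$, both are finite, and $\ell(G)=a$, $r(G)=b$ satisfy Definition~\ref{def:wit}.

Now suppose that $a>b$.
As $G$ is not a $\oP$-position, up to exchanging the players we are in one of two cases.
\begin{itemize}
\item $G$ is a Left end.
Then $G+\ov{1}\in W_2$, so every $G^R+\ov{1}$ is in $W_1$.
This means that $\ell(G^R)\leqslant1$ for every $G^R$, so $b\leqslant0$.
\item $G$ is not an end and Left wins it playing first.
Then some $G^L$ has $r(G^L)<0$, so $b<a\leqslant0$.
\end{itemize}
In both cases $b$ is finite, and we set $\ell(G)=r(G)=b$.
Condition a) holds because $a>b$, we have just checked the conclusion of b), and c) and d) follow from the definition of $b$.
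\end{proof}

Soundness can be tested in a single pass over the followers of a game, computing $\ell$ and $r$ along the way.
Indeed, by~\eqref{eq:tip}, a non-zero game $G$ whose options are sound is itself sound if and only if
\begin{equation}
\label{eq:test}
\begin{cases}
b(G)\leqslant0&\text{when $G$ is a Left end,}\\
a(G)\geqslant0&\text{when $G$ is a Right end,}\\
a(G)\leqslant0\text{ or }b(G)\geqslant0&\text{when $G$ is not an end.}
\end{cases}
\end{equation}
For instance, the games $G_1=\{\ov{1}|0\}$, $G_2=\{G_1|\cdot\}$ and $G_3=\{\cdot|G_2\}$ are sound, with $\ell=r$ equal to $-1$, $0$ and $-1$ respectively.
The Left end $G_3$ is not blocked, since neither $G_2$ nor $G_1$ is a Left end.

As in~\cite{Re}, invertibility will come from a lemma of Milley and Renault.

\begin{lem}[\cite{MR1}]
\label{lem:MR}
Let $\UU$ be a universe and let $A$ be a set of games closed under taking options.
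Suppose that $G+\ov{G}+X\in W_1$ whenever $G\in A$ and $X$ is a Left end of $\UU$.
Then $G+\ov{G}\equiv^-_\UU0$ for all $G\in A$.
\end{lem}

\begin{prop}
\label{prop:S}
The set $\So$ is a universe, and $G+\ov{G}\equiv^-_\So0$ for all $G\in\So$.
Moreover, $r(\ov{G})=-\ell(G)$ and $r(G+H)\leqslant r(G)+r(H)$ for all $G,H\in\So$.
\end{prop}

\begin{proof}
Closure under conjugation and taking options is immediate.
Let $G,H\in\So$.
Every follower of $G+H$ is a sum of two sound games, so it is enough to check the conditions of Definition~\ref{def:sound} for $G+H$ itself.
By Lemma~\ref{lem:sum}, Left wins $G+H$ playing first if $\ell(G)+r(H)\leqslant0$, and Right wins it playing first if $r(H)+\ell(G)\geqslant0$.
So $G+H$ is not a $\oP$-position.
If it is a Left end, so are $G$ and $H$, whence $r(G)+r(H)+r(\ov{1})<0$.
The Left end $G+H+\ov{1}$ is then in $W_2$, and has outcome $\oL$.
Right ends are symmetric.
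Thus $\So$ is a universe.

The equality $r(\ov{G})=-\ell(G)$ follows from~\eqref{eq:tip} by conjugation.
Choose $i,j\geqslant0$ with $i-j=-r(G)-r(H)-1$.
Lemma~\ref{lem:sum} gives $G+H+i\cdot1+j\cdot\ov{1}\in W_2$, so $r(G+H)\leqslant r(G)+r(H)$ by~\eqref{eq:tip}.

Finally, $G+\ov{G}$ is sound and equal to its conjugate, so it has outcome $\oN$ and $\ell(G+\ov{G})\leqslant0$.
Any sound Left end $X$ has $r(X)\leqslant0$, so $G+\ov{G}+X\in W_1$ by Lemma~\ref{lem:sum}.
Lemma~\ref{lem:MR} concludes the proof.
\end{proof}

We turn to the other half of the main theorem, which takes three steps.
Until the end of Proposition~\ref{prop:weak}, \emph{$\UU$ is a universe with no $\oP$-position that is not contained in $\So$}.
We write $\TT$ for the universe $\UU\cap\So$.

Let $X$ be a game of $\UU\setminus\So$ with smallest birthday.
Its options are in $\TT$ and it is not a $\oP$-position.
After conjugating if needed, $X$ is therefore a Left end with $o^-(X+\ov{1})\neq\oL$.
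Left wins $X+\ov{1}$ playing first, so Right must have a winning move in it, and this is not the move to the Left end $X$.
By~\eqref{eq:tip}, some Right option of $X$ has $\ell(X^R)\geqslant2$.
Let $C\in\TT$ be the conjugate of this option.
Then $\ov{X}$ is a Right end, $C$ is a Left option of $\ov{X}$, and $r(C)\leqslant-2$.
In particular, $C$ is not a Right end, and so
\begin{equation}
\label{eq:C}
\text{for all $F\in\TT$, the game $F+C$ is not a Right end and $r(F+C)\leqslant r(F)-2$.}
\end{equation}

The first step says that enough copies of $\ov{X}$ outweigh any sound game.
Some care is needed because these copies give Right no move, and Left must never leave him a Right end.

\begin{lem}
\label{lem:end}
If $F\in\TT$ and $m\geqslant\max(1,r(F))$, then $F+m\ov{X}\in W_1$.
\end{lem}

\begin{proof}
We claim that $F+D+m\ov{X}\in W_2$ for all $F,D\in\TT$ and $m\geqslant0$ such that
\[
r(D)<0\quad\text{and}\quad r(F)+r(D)<m.
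\]
The lemma follows, as Left can move from $F+m\ov{X}$ to $F+C+(m-1)\ov{X}$.

We prove the claim by induction on the birthday of $F+D+m\ov{X}$.
For $m=0$, it is a case of Lemma~\ref{lem:sum}.
Let $m\geqslant1$.
Right has a move, since $r(D)<0$.
He must move one of the components $F$ and $D$, call it $E$, to some $E^R$, and $\ell(E^R)\leqslant r(E)+1$.
If $E^R$ has a tight option $E^{RL}$, Left moves to it.
This replaces $E$ by $E^{RL}$, where $r(E^{RL})\leqslant r(E)$.
Otherwise $r(E^R)=\ell(E^R)$, and Left moves a copy of $\ov{X}$ to $C$.
This replaces $m$ by $m-1$ and $E$ by $E^R+C$, where $r(E^R+C)\leqslant r(E)-1$ by~\eqref{eq:C}.
In both cases the two inequalities still hold, and Left wins by induction.
\end{proof}

The second step says that, next to a sound game $K$, copies of $\ov{X}$ can do for Left whatever an arbitrary game $Y$ does.
The point is that the number of copies does not depend on $K$.

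\begin{lem}
\label{lem:sim}
Let $Y$ be any game and let $F\in\TT$.
Assume that $Y$ is a Right end or that $F$ is not a Right end.
Then there is an integer $M(Y,F)\geqslant0$ such that, for all $m\geqslant M(Y,F)$ and all $K\in\TT$,
\[
K+Y\in W_2\ \Longrightarrow\ K+F+m\ov{X}\in W_2.
\]
\end{lem}

\begin{proof}
Define the weight of the pair $(Y,F)$ as the birthday of $F$ if $Y$ is a Right end, and as $\max(0,r(F)+2)$ otherwise.
We use induction on the birthday of $Y$ and, for fixed $Y$, on the weight.
The argument imposes finitely many lower bounds on $m$, none of which depends on $K$, and $M(Y,F)$ is the largest of them.

We begin with an observation.
Let $Y'$ be $Y$ or a Right option of $Y$, and let $F'$ be $F$ or a Right option of $F$.
If $m$ is large enough, then the following holds for all $K'\in\TT$.
\begin{quote}
$(\dagger)$ If $K'+Y'\in W_1$, then $K'+F'+m\ov{X}\in W_1$, or some Left option of $K'$ satisfies $(K')^L+Y'\in W_2$.
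\end{quote}
To see this, suppose that $K'+Y'\in W_1$ and that there is no such option.
One possibility is that $K'+Y'$ is a Left end.
Then $r(K')\leqslant0$, so $r(K'+F')\leqslant r(F')$, and Lemma~\ref{lem:end} applies once $m\geqslant\max(1,r(F'))$.
The other possibility is that $K'+(Y')^L\in W_2$ for some Left option of $Y'$.
This option has smaller birthday than $Y$, and $F'+C$ is not a Right end, so $M((Y')^L,F'+C)$ exists.
Once $m$ exceeds it, Left wins by moving to $K'+(F'+C)+(m-1)\ov{X}$.
This proves $(\dagger)$.

Now fix $m$ satisfying these bounds and those below, and argue by induction on $K$.
Assume that $K+Y\in W_2$.
If $Y$ is a Right end, then $K$ is not one, and otherwise $F$ is not one.
So Right has a move in $K+F+m\ov{X}$.
We show that all his moves lead to $W_1$.

Suppose that he moves to $K^R+F+m\ov{X}$.
We have $K^R+Y\in W_1$.
By $(\dagger)$, we may assume that $K^{RL}+Y\in W_2$ for some $K^{RL}$.
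Left then moves to $K^{RL}+F+m\ov{X}$, which is in $W_2$ by the induction on $K$.

Suppose instead that he moves to $K+F^R+m\ov{X}$. There are three cases.
\begin{itemize}
\item \emph{$Y$ is a Right end.}
The pair $(Y,F^R)$ has smaller weight, so the position is in $W_2$ once $m\geqslant M(Y,F^R)$.
It belongs to $\UU$, which has no $\oP$-position, so it is also in $W_1$.

\item \emph{Neither $Y$ nor $F^R$ is a Right end.}
Pick a Right option $Y^R$ of $Y$, so that $K+Y^R\in W_1$.
By $(\dagger)$, we may assume that $K^L+Y^R\in W_2$ for some $K^L$.
Left then moves to $K^L+F^R+m\ov{X}$, which is in $W_2$ once $m\geqslant M(Y^R,F^R)$.

\item \emph{$F^R$ is a Right end and $Y$ is not.}
Then $0\leqslant r(F^R)=\ell(F^R)\leqslant r(F)+1$.
So $r(F)\geqslant-1$ and, by~\eqref{eq:C}, $r(F^R+C)\leqslant r(F)-1$.
The pair $(Y,F^R+C)$ therefore has smaller weight than $(Y,F)$, and $F^R+C$ is not a Right end.
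Left moves to $K+(F^R+C)+(m-1)\ov{X}$, which is in $W_2$ once $m>M(Y,F^R+C)$.\qedhere
\end{itemize}
\end{proof}

The third step says that the Left ends of $\UU$ detect whether a game has a Left option.
This is essentially the property that Davies and Yadav call weakness.
They established it for those of their universes that contain certain games, such as $\{\cdot|2\}$~\cite{DY}.
Here $X$ is not known explicitly, and we show instead that a failure of the property would make some $mX+m\ov{X}$ a $\oP$-position.

\begin{prop}
\label{prop:weak}
Let $Z$ be a game, not necessarily in $\UU$, that is not a Left end.
Then $Z+E\notin W_1$ for some Left end $E\in\UU$.
\end{prop}

\begin{proof}
Suppose that $Z+E\in W_1$ for every Left end $E\in\UU$.
Say that a game $J\in\UU$ is \emph{covered} if $J+Y\in W_2$ for some follower $Y$ of $Z$.
We use two facts.
\begin{enumerate}[(i)]
\item Every Left end $E\in\UU$ is covered.
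Indeed, Left has a winning move in $Z+E$, and it can only be in $Z$.
\item If $J$ is covered, then every $J^R$ is covered or has a covered Left option.
Indeed, $J^R+Y\in W_1$ for some follower $Y$ of $Z$.
If $J^R+Y$ is a Left end, then $J^R$ is covered by (i).
Otherwise Left has a winning move, to some $J^R+Y^L$ or to some $J^{RL}+Y$.
\end{enumerate}

Fix an integer $m$ greater than $M(X+Y,X^R+C)$ for every follower $Y$ of $Z$ and every Right option $X^R$ of $X$.
These finitely many numbers exist by~\eqref{eq:C} and Lemma~\ref{lem:sim}.
We claim that, for all $K\in\TT$ and all $n\geqslant1$,
\[
K+nX\text{ is covered}\ \Longrightarrow\ K+nX+m\ov{X}\in W_2.
\]
We use induction on the birthday of $K+nX$.
Right has a move, since $X$ has a Right option, and all his moves are in $K+nX$.

Suppose first that $n=1$ and that he moves to $K+X^R+m\ov{X}$.
We have $K+(X+Y)\in W_2$ for some follower $Y$ of $Z$.
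By Lemma~\ref{lem:sim} and the choice of $m$, Left wins by moving to $K+(X^R+C)+(m-1)\ov{X}$.

Any other move leads to $K'+n'X+m\ov{X}$, where $K'\in\TT$, $n'\geqslant1$, and $K'+n'X$ is a Right option of $K+nX$.
If $K'+n'X$ is covered, the position is in $W_2$ by induction, and so in $W_1$ because $\UU$ has no $\oP$-position.
If not, $K'+n'X$ has a covered Left option by (ii).
Since $X$ is a Left end, this option has the form $(K')^L+n'X$, and moving to it wins for Left by induction.
This proves the claim.

Take $K=0$ and $n=m$.
The Left end $mX$ is covered, so $mX+m\ov{X}\in W_2$.
This game is equal to its conjugate, so it is a $\oP$-position of $\UU$, a contradiction.
\end{proof}

The main theorem now follows.

\begin{theo}
\label{th:main}
Let $\UU$ be a set of games closed under sum, conjugation and taking options, in which no game has mis\`ere outcome $\oP$.
\begin{enumerate}[(i)]
\item If $o^-(X+\ov{1})=\oL$ for every Left end $X\in\UU$, or equivalently if $\UU\subseteq\So$, then $G+\ov{G}\equiv^-_\UU0$ for every $G\in\UU$.
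\item Otherwise, no game other than $0$, whether in $\UU$ or not, is equivalent to $0$ modulo $\UU$.
In particular, $0$ is the only invertible game of $\UU$.
\end{enumerate}
\end{theo}

\begin{proof}
The two conditions in (i) are equivalent because $\UU$ is closed under conjugation and taking options and has no $\oP$-position.
When they hold, Proposition~\ref{prop:S} gives $G+\ov{G}\equiv^-_\So0$, which implies $G+\ov{G}\equiv^-_\UU0$.

For (ii), let $Z\neq0$.
As $\UU$ is closed under conjugation, we may assume that $Z$ is not a Left end.
Proposition~\ref{prop:weak} gives a Left end $E\in\UU$ with $Z+E\notin W_1$, whereas $0+E\in W_1$.
So $Z\not\equiv^-_\UU0$.
In particular, $G+H\equiv^-_\UU0$ forces $G+H=0$, that is, $G=H=0$.
\end{proof}

So $\So$ is the largest universe with no $\oP$-position in which some non-zero game is invertible.
To apply Renault's theorem, one has to know that none of infinitely many sums is a $\oP$-position.
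The next statement only involves the generators, and for a finite set it is decided by~\eqref{eq:test}.

\begin{cor}
Let $\UU$ be the smallest universe containing a given set of games $A$.
The following are equivalent:
\begin{enumerate}[(i)]
\item $\UU$ has no $\oP$-position and all its games are invertible;
\item every game of $A$ is sound.
\end{enumerate}
\end{cor}

\begin{proof}
As $\So$ is a universe, (ii) is equivalent to $\UU\subseteq\So$.
This is equivalent to (i) by Theorem~\ref{th:main}, since no sound game is a $\oP$-position and a game that is not sound is non-zero.
\end{proof}

\section{The quotients of universes of sound games}
\label{sec:quo}

We now describe the groups that appear in Theorem~\ref{th:main}(i).
As observed in~\cite{Re}, a universe other than $\{0\}$ with no $\oP$-position contains $1$ and $\ov{1}$, because it contains a game of birthday $1$ other than $\{0|0\}$.

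We first show that comparison does not depend on the universe.
For the set of all $\oP$-free games of a blocking universe with the extra closure property and containing the integers, a different test, with canonical forms independent of the universe, is given in~\cite{HMM}.

\begin{lem}
\label{lem:comp}
Let $\UU\subseteq\So$ be a universe and let $G,H\in\UU$.
Then $G\geqslant^-_\UU H$ if and only if $r(G+\ov{H})\leqslant0$.
\end{lem}

\begin{proof}
We may assume that $\UU\neq\{0\}$, so that $\ov{H}+\ov{1}\in\UU$.
By Proposition~\ref{prop:S}, $H+\ov{H}+\ov{1}$ has the outcome of $\ov{1}$, which is $\oL$.
If $G\geqslant^-_\UU H$, then $G+\ov{H}+\ov{1}$ has outcome $\oL$ too, and $r(G+\ov{H})\leqslant0$ by~\eqref{eq:tip}.

Conversely, suppose that $r(G+\ov{H})\leqslant0$, and let $Y\in\UU$.
By Proposition~\ref{prop:S}, $G+Y$ has the same outcome as $(H+Y)+(G+\ov{H})$.
If $H+Y\in W_1$, then $\ell(H+Y)\leqslant0$, and this sum is in $W_1$ by Lemma~\ref{lem:sum}(i).
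If $H+Y\in W_2$, then $r(H+Y)<0$, and the sum is in $W_2$ by Lemma~\ref{lem:sum}(ii).
\end{proof}

For a universe $\UU\subseteq\So$, we may therefore regard $\MM_\UU$ as an ordered subgroup of $\MM_\So$.
This tells us the quotient of a sum $\UU_1+\UU_2=\{G_1+G_2: G_1\in\UU_1,\ G_2\in\UU_2\}$.

\begin{theo}
\label{th:sum}
Let $\UU_1$ and $\UU_2$ be universes with no $\oP$-position, each having a non-zero invertible game.
Then $\UU_1+\UU_2$ is a universe with no $\oP$-position in which all games are invertible, and $\MM_{\UU_1+\UU_2}=\MM_{\UU_1}+\MM_{\UU_2}$ inside $\MM_\So$.
\end{theo}

\begin{proof}
Both universes lie in $\So$ by Theorem~\ref{th:main}.
Their sum is clearly a universe, and it lies in $\So$ by Proposition~\ref{prop:S}.
The conclusion follows from Theorem~\ref{th:main} and Lemma~\ref{lem:comp}.
\end{proof}

The universes with the quotient $\qz$ of~\cite{Re} are those whose group is the subgroup of $\MM_\So$ generated by $1$.
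So Theorem~\ref{th:sum} contains Renault's theorem that this quotient is preserved by sums.

It remains to identify $\MM_\So$.
We use the scoring games of Milnor~\cite{Mi}, restricted to integer scores and with Left as the minimising player.

\begin{dfn}[\cite{Mi}]
A \emph{Milnor game} is either an integer $n$, which has no options and has scores $\ell(n)=r(n)=n$, or a form $g=\langle g^L|g^R\rangle$ with finite non-empty sets of Milnor games as Left and Right options, whose scores
\[
\ell(g)=\min_{g^L}r(g^L),\qquad r(g)=\max_{g^R}\ell(g^R)
\]
satisfy $\ell(g)\leqslant r(g)$.
\end{dfn}

In a sum of Milnor games, each move is made in one component and the final integers are added.
Adding an integer $n$ shifts both scores by $n$.
The game $-g$ is obtained by exchanging the players and changing the sign of all integers, so that $r(-g)=-\ell(g)$.
Milnor~\cite{Mi} (see also~\cite{Ha}) proved that a sum of Milnor games is a Milnor game, that $\ell(g-g)=r(g-g)=0$, and that
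\[
\ell(g)+r(h)\leqslant r(g+h)\leqslant r(g)+r(h).
\]
Consequently, the relation $g\succcurlyeq h$ defined by $r(g-h)\leqslant0$ is a preorder, and its equivalence classes form a partially ordered abelian group, which we denote by $\Gamma$.

We relate the two kinds of games by shifting the score by one point at each move, much as in the cooling and heating of normal-play games.

\begin{dfn}
A Milnor game $g$ is a \emph{model} of a sound game $G$ in either of the following cases:
\begin{enumerate}[(i)]
\item $g$ is an integer and $\ell(G)=r(G)=g$;
\item $g$ is not an integer, each $g^L-1$ is a model of some $G^L$, each $G^L$ has some $g^L-1$ as a model, and the same holds between the games $g^R+1$ and the options $G^R$.
\end{enumerate}
\end{dfn}

An immediate induction shows that if $g$ is a model of $G$, then $-g$ is a model of $\ov{G}$.

\begin{lem}
\label{lem:model}
Let $g_i$ be a model of $G_i$ for $1\leqslant i\leqslant n$, and set $g=\sum g_i$ and $G=\sum G_i$.
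Then $\ell(G)=\ell(g)$ and $r(G)=r(g)$.
\end{lem}

\begin{proof}
We use induction on $n$ plus the sum of the heights of the $g_i$.
The case $n=0$ is trivial.

Suppose that some $g_i$ is an integer $c$, so that $\ell(G_i)=r(G_i)=c$.
By Lemma~\ref{lem:sum} and~\eqref{eq:tip}, adding $G_i$ to a sound game shifts both $\ell$ and $r$ by $c$.
Adding $g_i$ to a Milnor game has the same effect, so we may delete this summand and apply the induction hypothesis.

Suppose now that no $g_i$ is an integer.
The definition of a model matches each option of $G$ with an option of $g$, and conversely.
By induction, matched options satisfy $r(G^L)=r(g^L)-1$ and $\ell(G^R)=\ell(g^R)+1$.
So $a(G)=\ell(g)$ and $b(G)=r(g)$.
Since $g$ is a Milnor game, $a(G)\leqslant b(G)$, and Lemma~\ref{lem:wit} gives the result.
\end{proof}

\begin{lem}
\label{lem:exist}
Every sound game $G$ has a model $\varphi(G)$.
Every Milnor game $g$ is a model of a sound dead-ending game $\psi(g)$.
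\end{lem}

\begin{proof}
Both constructions are recursive.
If $\ell(G)=r(G)$, let $\varphi(G)$ be this integer.
Otherwise $a(G)<b(G)$ by Lemma~\ref{lem:wit}, so $G$ is not an end, and we set
\[
\varphi(G)=\langle\varphi(G^L)+1\,|\,\varphi(G^R)-1\rangle.
\]
By Lemma~\ref{lem:model} applied to the options, the scores of this form are $a(G)$ and $b(G)$.
So it is a Milnor game, and it is a model of $G$.

For an integer $n\geqslant0$, let $\psi(n)=n\cdot1$ and $\psi(-n)=n\cdot\ov{1}$.
If $g$ is not an integer, set
\[
\psi(g)=\{\psi(g^L-1)\,|\,\psi(g^R+1)\}.
\]
By Lemma~\ref{lem:model} applied to the options, $a(\psi(g))=\ell(g)\leqslant r(g)=b(\psi(g))$.
So $\psi(g)$ is sound by~\eqref{eq:test}, and $g$ is a model of it.
The only ends among its followers are multiples of $1$ or of $\ov{1}$, and these are dead.
\end{proof}

Call a subgroup of $\Gamma$ \emph{hereditary} if it consists of the classes of some set of Milnor games that contains the integers and is closed under sum, negation and taking options.

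\begin{theo}
\label{th:milnor}
Sending a sound game to any of its models defines an isomorphism of partially ordered groups from $\MM_\So$ to $\Gamma$.
It preserves $\ell$ and $r$, which determine the outcome by~\eqref{eq:tip}.

The groups $\MM_\UU$, where $\UU$ is a universe with no $\oP$-position and with a non-zero invertible game, correspond exactly to the hereditary subgroups of $\Gamma$.
Each of them is obtained from a dead-ending universe with no $\oP$-position.
\end{theo}

\begin{proof}
Let $g$ and $h$ be models of $G$ and $H$.
Lemma~\ref{lem:model} gives $r(G+\ov{H})=r(g-h)$.
By Lemma~\ref{lem:comp}, $G\geqslant^-_\So H$ if and only if $g\succcurlyeq h$.
Together with Lemma~\ref{lem:exist}, this shows that the map is a well-defined isomorphism of ordered sets.
It preserves $\ell$ and $r$ by Lemma~\ref{lem:model}.
If $k$ is a model of $G+H$, then $g+h-k$ has the same values of $\ell$ and $r$ as $G+H+\ov{G+H}$.
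Both values are $0$ by Proposition~\ref{prop:S} and~\eqref{eq:tip}.
So $k$ and $g+h$ have the same class, and the map is additive.

Let $\UU$ be as in the statement.
It lies in $\So$ by Theorem~\ref{th:main}.
Let $A$ be the set of finite sums of models of games of $\UU$.
The classes of its elements form the image of $\MM_\UU$.
The set $A$ is closed under sum and negation, and contains the integers because $1,\ov{1}\in\UU$.
It is closed under taking options, because an option of a model of $G$ is the sum of $\pm1$ and a model of an option of $G$.
So the image is hereditary.

Conversely, let $A$ be a set of Milnor games defining a hereditary subgroup.
The set $\psi(A)$ contains $1$ and is closed under conjugation and taking options.
The finite sums of its elements therefore form a universe of sound dead-ending games, in which $1$ is invertible.
The image of this universe is the given subgroup.
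\end{proof}

Thus allowing games that are not dead-ending gives new universes with no $\oP$-position in which all games are invertible, but no new quotient.
As a small example, $\{\ov{2}|2\}$ has the model $\langle-1|1\rangle$, which has order two in $\Gamma$, and it generates a universe with group $\ZZ\times\ZZ/2\ZZ$.

Our results do not carry over to universes with $\oP$-positions.
In the universe of all dead-ending games, $1$ is invertible and $\{0|0\}$ is not~\cite{MR1,MR2}, so invertibility is no longer all or nothing.
A universe may also contain both $1$ and a $\oP$-position and still have all its games invertible.
Let $\UU$ be generated by $J=\{0,1|0,\ov{1}\}$, which is a $\oP$-position equal to its conjugate.
The Left ends of $\UU$ are the games $j\cdot\ov{1}$, so $1+\ov{1}\equiv^-_\UU0$ by~\eqref{eq:tip} and Lemma~\ref{lem:MR}.
Left wins $J+J+j\cdot\ov{1}$ by moving to $J$ if $j=0$, to $J+1+\ov{1}$ if $j=1$, and to $J+j\cdot\ov{1}$ if $j\geqslant2$.
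In the last case, Right either leaves a Left end or moves to $J+(j-1)\cdot\ov{1}$, from which Left moves to $(j-1)\cdot\ov{1}$.
By Lemma~\ref{lem:MR} again, $J+J\equiv^-_\UU0$, so every game of $\UU$ is invertible.
We leave open the classification of the universes with $\oP$-positions whose quotient is a group.

\end{document}
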